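# Sharp Error Bounds for Kronecker Dual Layer Networks via Randomized Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing dense weight matrices by short sums of Kronecker products makes a neural network cheaper to store and evaluate. Hogue, Kirby and Narayan bounded the resulting error, for a linear inner activation, by the full tails of the Kronecker singular values of the weights. We replace each tail by a smaller explicit quantity and show that this quantity is optimal. For a layer of width $N$ and Kronecker rank $k$, essentially only a window of about $N/k$ singular values contributes, which improves the layer error by a factor as large as order $\sqrt k$. For square layers, a matching lower bound holds for every width, rank and singular value sequence, up to an absolute constant. The upper bound extends to nonlinear inner activations, and in the worst case these save only constant factors in rank and error on a single layer.

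## 1. Introduction

Dense weight matrices account for much of the cost of a wide neural network. The Kronecker dual layer (KDL) of Hogue, Kirby and Narayan [9] lowers this cost by storing the nodes of a layer as a matrix and acting on it through $k$ pairs of right and left multiplications. The main theorem of [9] compares a network of such layers (KDL-NN) with a trained fully connected network (FNN). It truncates the Kronecker product singular value decomposition (SVD) of each weight matrix, so each layer contributes $\epsilon_k=(\sum_{i>k}\sigma_i^2)^{1/2}$ to the error.

This truncation is optimal in the Frobenius norm, but the error of a layer over all inputs is governed by the spectral norm. We determine what the singular values $\sigma_i$ guarantee in that norm.

Our contributions are the following. (i) We prove a network estimate in which $\epsilon_k$ is replaced by $\min\{\epsilon_k,545\,\Omega_k\}$, with $\Omega_k$ given in (3.3), at the same rank and with a general inner activation. (ii) We show that $\Omega_k$ is the worst-case error of a square layer with linear inner activation, up to an absolute constant, for every spectrum and every rank. (iii) We show that the truncated SVD cannot deliver this improvement. (iv) We extend the lower bound to all continuous inner activations, at the price of a constant factor in the rank.

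**1.1. Related work.** Kronecker sums were used to compress dense layers in [17], and the Frobenius approximation problem was solved in [15]. Three lines of work on the spectral norm are closest to ours.

(i) Dressler, Uschmajew and Chandrasekaran [5] pose the spectral problem, show by example that the SVD can be far from optimal, and give an alternating semidefinite method.

(ii) Dowling [4] records the general bounds $\epsilon_k/\sqrt N$ and $\epsilon_k$ for the spectral truncation error. He improves the upper one when the Kronecker factors follow a random model.

(iii) Quantum expanders [8, 12, 14] approximate the particular map $A\mapsto \operatorname{tr}(A)I/n$ to accuracy $O(k^{-1/2})$ with $k$ terms.

To our knowledge, the worst-case error for a prescribed spectrum has not been determined before.

Several of our tools are borrowed. The decoupling, trace moment and polar decomposition arguments in Appendix A follow Pisier [14]. Random Kraus operators are used for channel compression, in other norms, in [11]. Randomized truncation is studied in [7], where the error is measured after averaging; we need a single approximant. Testing on low-rank inputs is the idea behind the expander lower bound of [1], and sign counting goes back to Warren [16]. Layerwise perturbation estimates [13] and linearization of an activation near a point [10] are standard.

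**1.2. Notation.** Bold letters denote vectors, and superscripts in parentheses index layers and summands. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $E_{ac}$ for a matrix unit and $\operatorname{mat}$ for the inverse of $\operatorname{vec}$.

## 2. Fully Connected Network

An FNN with $L$ layers and componentwise activation $\phi$ is given by
$$
\boldsymbol a^{(1)}=\boldsymbol x,\qquad \boldsymbol a^{(\ell)}=\phi\big(W^{(\ell)}\boldsymbol a^{(\ell-1)}+\boldsymbol b^{(\ell)}\big),\quad \ell=2,\dots,L.
$$
We fix a matrix shape for each layer and write $X=\operatorname{mat}(\boldsymbol x)$ and $Y(X)=\operatorname{mat}(\boldsymbol a^{(L)})$.

## 3. The Kronecker Product

We regard $W\in\mathbb R^{m_1m_2\times n_1n_2}$ as the map $W(A)=\operatorname{mat}(W\operatorname{vec}A)$ from $\mathbb R^{n_2\times n_1}$ to $\mathbb R^{m_2\times m_1}$, and put
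$$N=\max(m_1,n_1)\max(m_2,n_2).$$
The layer is *square* if all four dimensions equal $n$. In that case $N=n^2$ is its width.

The SVD of the rearrangement of $W$ [15] gives
$$
W=\sum_{i=1}^r\sigma_i\,L_i\otimes R_i,\qquad (L_i\otimes R_i)(A)=R_iAL_i^T. \tag{3.1}
$$
Here $\{L_i\}\subset\mathbb R^{m_1\times n_1}$ and $\{R_i\}\subset\mathbb R^{m_2\times n_2}$ are Frobenius-orthonormal, and $\sigma_1\ge\dots\ge\sigma_r>0$. The *Kronecker rank* $r$ satisfies $r\le\min(m_1n_1,m_2n_2)\le N$. We set $\sigma_i=0$ for $i>r$ and call $\sigma$ the *Kronecker spectrum*.

The sum $W_k$ of the first $k$ terms satisfies $\|W-W_k\|_F=\epsilon_k$. Hence
$$
\delta_k(W):=\min\{\|W-T\|_2: T\text{ has Kronecker rank}\le k\}\le\epsilon_k .
$$

For integers $j,q\ge0$ define
$$
\Delta(x,y)=\sum_{x<i\le y}\sigma_i^2,\qquad S(j,q)=\Delta\big(j,\,j+\lceil N/q\rceil\big),\qquad H_j=\sum_{i\le j}\sigma_i^{-1}, \tag{3.2}
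$$
with $N/0=\infty$ and empty sums equal to zero. For $1\le k<r$ let
$$
\Omega_k^2=\min_{j\ge0}\left\{S(j,|k-j|)+\frac{N\,(j-k)_+}{H_k^2}\right\}, \tag{3.3}
$$
and let $\Omega_k=0$ for $k\ge r$. The choice $j=k$ shows that $\Omega_k\le\epsilon_k$.

Since $\sigma$ is non-increasing, $S$ is non-increasing in both arguments, and
$$
\begin{aligned}
S(j,q)&\le u\,\Delta(j,y) &&\text{if } u,y\in\mathbb N \text{ and } u(y-j)\ge N/q,\\
S(j,q)&\le 2\sigma_{j+1}^2N/q &&\text{if } 1\le q\le N .
\end{aligned}\tag{3.4}
$$
Up to constant factors in $k$, the quantity $\Omega_k^2$ is the mass of the $N/k$ singular values that follow the $k$th:
$$
\tfrac12S(2k,k)\le\Omega_k^2\le S(\lfloor k/2\rfloor,\lceil k/2\rceil). \tag{3.5}
$$
The upper bound is the choice $j=\lfloor k/2\rfloor$. For the lower bound, the first term in (3.3) is at least $S(2k,k)$ when $j\le2k$. When $j>2k$, the second term is at least $N\sigma_k^2/k\ge S(2k,k)/2$.

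## 4. KP Dual Layer Networks

Following [9], a rank-$k$ KDL with outer activation $\phi_1$ and inner activation $\phi_2$ is the map
$$
f_\ell(A)=\phi_1\Big(\sum_{i=1}^k\Big[W_R^{(\ell,i)}\phi_2\big(AW_L^{(\ell,i)}+B_L^{(\ell,i)}\big)+B_R^{(\ell,i)}\Big]\Big).
$$
The KDL-NN is $Y_k^\kappa(\,\cdot\,;\theta)=f_L\circ\dots\circ f_2$, where $\theta$ collects all weights and biases.

**4.1. Error analysis for KDL-NN architectures.** Let $\epsilon^{(\ell,k)}$ and $\Omega^{(\ell,k)}$ denote $\epsilon_k$ and $\Omega_k$ for $W^{(\ell)}$. When $\phi_2$ is the identity and $\phi_1$ is $c_1$-Lipschitz, the error bound stated in [9] is
$$
\sum_{\ell=2}^L\epsilon^{(\ell,k)}\Big(\prod_{j>\ell}|\theta^{(j)}|_\kappa^2\Big)\sum_{p<\ell}c_1^{L-p}\|f_p(0)\|_F, \tag{4.1}
$$
where $|\theta^{(j)}|_\kappa^2=\sum_i\|W_L^{(j,i)}\|_F\|W_R^{(j,i)}\|_F$ and $f_1(0)=X$. Our main result is the following.

**Theorem 4.1.** *Let an FNN with $c_1$-Lipschitz activation $\phi$ be given. Let $\phi_1=\phi$, and suppose that $\phi_2$ has a nonzero derivative at some point. For each $k\ge1$ there are matrices $\widetilde W^{(\ell)}$ of Kronecker rank at most $k$ with*
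$$
\delta^{(\ell)}:=\|W^{(\ell)}-\widetilde W^{(\ell)}\|_2\le\min\big\{\epsilon^{(\ell,k)},\,545\,\Omega^{(\ell,k)}\big\} \tag{4.2}
$$
*and the following property. For every bounded set $\mathcal X$ and every $\eta>0$, there is one rank-$k$ KDL-NN such that, for all $X\in\mathcal X$,*
$$
\|Y(X)-Y_k^\kappa(X;\theta)\|_F\le\eta+\sum_{\ell=2}^Lc_1^{L-\ell+1}\,\delta^{(\ell)}\Big(\prod_{j>\ell}\|\widetilde W^{(j)}\|_2\Big)\|\boldsymbol a^{(\ell-1)}\|_2 . \tag{4.3}
$$
*If $\phi_2$ is ReLU, one may take $\eta=0$. If it is the identity, one may take $\eta=0$ and allow all inputs.*

The proof also gives a bound with a smaller constant:
$$
\delta_k(W)\le33\,S(j,k-j)^{1/2},\qquad 0\le j\le k. \tag{4.4}
$$
For normalized networks this has a simple consequence.

**Corollary 4.1.1.** *Suppose that all layers are square of width $N$, the FNN has zero biases, $\|W^{(\ell)}\|_2\le1$, and $\phi$ is 1-Lipschitz with $\phi(0)=0$. Let $\phi_2$ be the identity and $1\le q\le N$. Then some KDL-NN of rank $3q$ satisfies, for all $X$,*
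$$
\|Y(X)-Y^\kappa_{3q}(X;\theta)\|_F\le\Big[\prod_{\ell=2}^L\Big(1+\min\Big\{1,\frac{47\sqrt N}{q}\Big\}\,\epsilon^{(\ell,q)}\Big)-1\Big]\|X\|_F .
$$

Both statements are proved in Appendix A. The principal gain over (4.1) is (4.2). In addition, errors propagate through spectral norms. These are at most $\|W^{(j)}\|_2+\delta^{(j)}$, and at most $|\theta^{(j)}|_\kappa^2$ for any Kronecker factors that represent $\widetilde W^{(j)}$.

The last sum in (4.1) stands in for our factor $c_1^{L-\ell+1}\|\boldsymbol a^{(\ell-1)}\|_2$. We keep the latter because the substitution omits the norms of the earlier weights. For example, take $L=3$, identity activations, zero biases and $W^{(2)}=tI$. The truncated network then has error $|t|\,\|(W^{(3)}-W_k^{(3)})\boldsymbol x\|_2$, while (4.1) does not depend on $t$. With this factor restored, (4.1) follows from Lemma A.4 applied to the truncated SVDs.

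**4.2. Sharpness of the estimate.** The next result shows that no function of the Kronecker spectrum can improve (4.2) by more than a constant, however the KDL parameters are trained.

**Theorem 4.2.** *Let $n,k\ge1$, $N=n^2$ and $\sigma_1\ge\dots\ge\sigma_N\ge0$ be arbitrary. Consider one square layer ($L=2$), with $\phi=\phi_1$ the identity or ReLU, and put*
$$\mathcal E(\theta)=\sup_{\|X\|_F\le1}\|Y(X)-Y_k^\kappa(X;\theta)\|_F.$$

*(a) There is an FNN whose weight matrix $W_\sigma$ has Kronecker spectrum $\sigma$, and for which $\mathcal E(\theta)\ge\Omega_k/29$ for all $\theta$ when $\phi_2$ is the identity. Moreover,*
$$
\frac{\Omega_k}{29}\le\sup_{W\text{ with Kronecker spectrum }\sigma}\delta_k(W)\le545\,\Omega_k .
$$

*(b) Truncating the SVD (B.1) of $W_\sigma$ after $k$ terms leaves a spectral error of at least $\epsilon_k/\sqrt3$.*

*(c) There is an FNN whose weight matrix has Kronecker spectrum $\sigma$, and for which $\mathcal E(\theta)\ge\Omega_{2004k}/9$ for all $\theta$ and all continuous $\phi_2$.*

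The proof is in Appendix B. Part (b) shows that a finer analysis of the truncated SVD cannot give (4.2).

**4.3. Numerical cost.** The networks in Theorem 4.1 have the same architecture as those of [9], so forward and backward passes cost the same. Our construction needs one SVD per layer, followed by random linear combinations of the factors in (3.1). Its error is bounded in expectation. By Markov's inequality, one draw meets twice the bound (4.2) for a given layer with probability at least $1/2$.

## 5. Examples

Take a square layer with $\sigma_i=i^{-\alpha}$ for $i\le N$, and let $k\le N/4$. Inequality (3.5) gives the following orders, with constants depending only on $\alpha$.

| Decay | $\epsilon_k$ | $\Omega_k$ for $k\le\sqrt N$ | $\Omega_k$ for $k\ge\sqrt N$ |
|---|---|---|---|
| $0\le\alpha<\frac12$ | $N^{1/2-\alpha}$ | $(N/k)^{1/2-\alpha}$ | $\sqrt N\,k^{-1/2-\alpha}$ |
| $\alpha>\frac12$ | $k^{1/2-\alpha}$ | $k^{1/2-\alpha}$ | $\sqrt N\,k^{-1/2-\alpha}$ |

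For slow decay, the order of $\epsilon_k$ does not improve with $k$ at all, whereas $\Omega_k$ decreases polynomially. For fast decay, the rate gains a full power of $k$ once $k$ exceeds $\sqrt N$.

As a second example, every square layer with $\sigma_1\le1/n$ satisfies $\delta_k(W)\le47/\sqrt k$ at any width, by (4.4) with $j=0$. For $W(A)=\operatorname{tr}(A)I/n$ this recovers the quantum expander rate, while $\epsilon_k=\sqrt{1-k/N}$.

## 6. Conclusions

We have determined, up to an absolute constant, the spectral error that a Kronecker spectrum guarantees for a square layer at each rank, and used it to sharpen the KDL-NN estimate of [9]. The lower bounds concern a single layer. We do not claim that the accumulation over layers in (4.3) is optimal. The constants are large and have not been optimized, so the benefit at small ranks remains to be tested numerically.

## Appendix A. Proof of Theorem 4.1

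Lemma A.1 bounds a Gaussian Kronecker sum. Lemma A.2 uses it to compress the tail of (3.1), and Lemma A.3 uses it to save terms in the head. Lemma A.4 passes from matrices to networks.

With the factors of (3.1), put
$$\Phi(Z)=\sum_{i,i'\le r}Z_{ii'}\,L_i\otimes R_{i'}.$$
The Kronecker rank of $\Phi(Z)$ is $\operatorname{rank}Z$, and $\|\Phi(Z)\|_2\le\|Z\|_F$. Smaller matrices $Z$ are padded with zeros.

We use two facts about a $d\times d$ matrix $G$ of independent standard Gaussians.

**(G1)** We have $\mathbb E\|G\|_2\le2\sqrt d$ by [3], and $\mathbb E\exp(\lambda(\|G\|_2-\mathbb E\|G\|_2))\le e^{\lambda^2/2}$ for real $\lambda$ by [2, Theorem 5.5].

**(G2)** In the polar decomposition $G=O|G|$, the matrix $O$ is Haar orthogonal, and $\mathbb E[G\mid O]=\alpha_dO$ with $\alpha_d\ge\sqrt{d/3}$.

To see (G2), note that rotation invariance makes $O$ Haar and independent of $|G|$, and gives $\mathbb E|G|=\alpha_dI$. The second and fourth moments of a uniformly chosen singular value of $G$ are $d$ and $d(2d+1)$. Hölder's inequality then gives $\alpha_d\ge d/\sqrt{2d+1}$.

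**Lemma A.1.** *Let $1\le q\le r$. If all entries of $U,V\in\mathbb R^{r\times q}$ are independent centered Gaussians of variance at most $v$, then $\mathbb E\|\Phi(UV^T)\|_2\le16\,v\sqrt{qN}$.*

*Proof.* Put $a=\max(m_1,n_1)$ and $b=\max(m_2,n_2)$. By symmetry assume $a\le b$. Then $N=ab$ and $q\le a^2$. We have
$$
\Phi(UV^T)=\sum_{s\le q}\Big(\sum_iU_{is}L_i\Big)\otimes\Big(\sum_iV_{is}R_i\Big).
$$
Pad the factors to sizes $a\times a$ and $b\times b$, and complete both families to orthonormal bases. Add independent centered Gaussians to raise the variance of every coefficient to $v$. By Jensen's inequality,
$$\mathbb E\|\Phi(UV^T)\|_2\le v\,\mathbb E\|K\|_2,\qquad K=\sum_{s\le q}G_s\otimes G_s',$$
where the $G_s$ and $G'_s$ are independent standard Gaussian matrices of sizes $a$ and $b$.

Condition on the $G_s$, write $\mathbb E'$ for the remaining expectation, and put $\gamma=\max_s\|G_s\|_2$. Then
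$$
\mathbb E'\operatorname{tr}(KK^T)^b=\sum_{s_1,\dots,s_{2b}}\operatorname{tr}\big(G_{s_1}G_{s_2}^T\cdots G_{s_{2b}}^T\big)\;\mathbb E'\operatorname{tr}\big(G'_{s_1}G_{s_2}'^T\cdots G_{s_{2b}}'^T\big).
$$
The first factor is at most $a\gamma^{2b}$. The second is nonnegative, because it is a sum of mixed moments of independent centered Gaussians. Since $\sum_sG'_s$ has the law of $\sqrt q\,G'_1$, we obtain
$$
\mathbb E'\|K\|_2^{2b}\le ab\,\gamma^{2b}q^b\,\mathbb E\|G_1'\|_2^{2b}.
$$
By (G1), $(\|G'_1\|_2-2\sqrt b)_+$ exceeds $x$ with probability at most $e^{-x^2/2}$. Its moment of order $2b$ is therefore at most $2^bb!\le(2b)^b$, so $(\mathbb E\|G'_1\|_2^{2b})^{1/2b}\le(2+\sqrt2)\sqrt b$. Also by (G1),
$$\mathbb E\gamma\le2\sqrt a+\sqrt{2\log q}\le2(1+e^{-1/2})\sqrt a .$$
Finally, $(ab)^{1/2b}\le e^{1/e}$ and $2e^{1/e}(2+\sqrt2)(1+e^{-1/2})<16$. ∎

**Lemma A.2.** *For $j,q\ge0$ there is a random $T$ of Kronecker rank at most $q$ with*
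$$\mathbb E\Big\|\sum_{i>j}\sigma_iL_i\otimes R_i-T\Big\|_2\le33\,S(j,q)^{1/2}.$$

*Proof.* For $q=0$ take $T=0$, and for $q\ge r$ take the sum itself. Otherwise let $p=j+\lceil N/q\rceil$. Discarding the terms $j<i\le p$ costs at most $S(j,q)^{1/2}$.

Let $G\in\mathbb R^{r\times q}$ have independent centered Gaussian entries, of variance $\sigma_i/q$ in rows $i>p$ and zero in the other rows. Put $T=\Phi(GG^T)$, so that $\mathbb ET=\sum_{i>p}\sigma_iL_i\otimes R_i$.

For an independent copy $G'$, the matrices $U=(G+G')/\sqrt2$ and $V=(G-G')/\sqrt2$ are independent copies of $G$, and $GG^T-G'G'^T=UV^T+VU^T$. Jensen's inequality and Lemma A.1 give
$$
\mathbb E\|T-\mathbb ET\|_2\le2\,\mathbb E\|\Phi(UV^T)\|_2\le32\,\sigma_{p+1}\sqrt{N/q}\le32\,S(j,q)^{1/2}.
$$
The last step holds because $S(j,q)$ has at least $N/q$ terms, each at least $\sigma_{p+1}^2$. ∎

**Lemma A.3.** *If $t\ge1$ and $2t<k\le r$, there is a random $T$ of Kronecker rank at most $k-t$ with $\mathbb E\|W_k-T\|_2\le192\sqrt{tN}/H_{k-2t}$.*

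*Proof.* For $1\le u\le\lfloor k/t\rfloor$ let $I_u=\{k-ut+1,\dots,k-(u-1)t\}$. The largest singular value indexed by $I_u$ is $s_u=\sigma_{k-ut+1}$. Let $\beta_0$ and $\beta_1$ be the sums of $1/s_u$ over even and odd $u$, respectively.

The number $2t/s_u$ is at least the sum of $1/\sigma_i$ over the positive indices in $(k-(u+2)t,\,k-ut]$. For either parity of $u$, these intervals cover $\{1,\dots,k-2t\}$. Hence $2t\beta_\nu\ge H_{k-2t}$ for $\nu=0,1$.

Take independent Haar orthogonal $t\times t$ matrices $O_u$. Let $U_\nu\in\mathbb R^{k\times t}$ equal $(s_u\beta_\nu)^{-1/2}O_u$ on the rows $I_u$ with $u\equiv\nu\pmod 2$, and zero elsewhere. Then $U_\nu^TU_\nu=I$ and $U_0^TU_1=0$. With $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$, set
$$
T=\Phi\big(\Sigma^{1/2}(I-U_0U_1^T-U_1U_0^T)\Sigma^{1/2}\big).
$$
The middle factor annihilates the $t$ independent columns of $U_0+U_1$. Thus $T$ has Kronecker rank at most $k-t$.

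The error $W_k-T$ is the sum of $\Phi(\Sigma^{1/2}U_0U_1^T\Sigma^{1/2})$ and the same term with $0$ and $1$ exchanged. The matrices $U_0$ and $U_1$ involve disjoint sets of the $O_u$. By (G2) and Jensen's inequality, replacing the $O_u$ by independent Gaussian matrices $G_u/\alpha_t$ can therefore only increase the expected norm of either term. After this replacement, the entries of $\Sigma^{1/2}U_\nu$ are independent with variance at most $3/(t\beta_\nu)\le6/H_{k-2t}$. Lemma A.1 bounds each term by $96\sqrt{tN}/H_{k-2t}$. ∎

**Lemma A.4.** *Under the hypotheses of Theorem 4.1, estimate (4.3) and the assertions following it hold for any matrices $\widetilde W^{(\ell)}$ of Kronecker rank at most $k$, with $\delta^{(\ell)}=\|W^{(\ell)}-\widetilde W^{(\ell)}\|_2$.*

*Proof.* Let $\widetilde{\boldsymbol a}^{(\ell)}$ be the states of the FNN with weights $\widetilde W^{(\ell)}$ and unchanged biases. Then
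$$
\|\boldsymbol a^{(\ell)}-\widetilde{\boldsymbol a}^{(\ell)}\|_2\le c_1\delta^{(\ell)}\|\boldsymbol a^{(\ell-1)}\|_2+c_1\|\widetilde W^{(\ell)}\|_2\,\|\boldsymbol a^{(\ell-1)}-\widetilde{\boldsymbol a}^{(\ell-1)}\|_2 .
$$
Iterating gives the sum in (4.3).

It remains to realize this network by KDLs. Write a layer's weight as $\widetilde W=\sum_{i\le k}\widetilde L_i\otimes\widetilde R_i$. Let $\phi_2'(z_0)\ne0$, and let $J$ be the all-ones matrix. For $h>0$ choose
$$
W_L^{(i)}=h\widetilde L_i^T,\quad B_L^{(i)}=z_0J,\quad W_R^{(i)}=\frac{\widetilde R_i}{h\phi_2'(z_0)},\quad B_R^{(i)}=\frac{\operatorname{mat}(\boldsymbol b)}k-\phi_2(z_0)W_R^{(i)}J .
$$
The resulting layer is $A\mapsto\phi_1\big(\sum_i\widetilde R_i\,\psi_h(A\widetilde L_i^T)+\operatorname{mat}(\boldsymbol b)\big)$, where
$$\psi_h(x)=\frac{\phi_2(z_0+hx)-\phi_2(z_0)}{h\phi_2'(z_0)}.$$
As $h\to0$, $\psi_h(x)\to x$ uniformly on bounded intervals. Since $\phi_1$ is Lipschitz, induction over the layers gives uniform convergence to $\widetilde{\boldsymbol a}^{(L)}$ on $\mathcal X$. For ReLU, $\psi_h(x)=x$ on any given bounded interval once $h$ is small. For the identity, this holds for all $x$. ∎

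*Proof of Theorem 4.1.* Take each $\widetilde W^{(\ell)}$ to attain $\delta_k(W^{(\ell)})$. By Lemma A.4, it suffices to show $\delta_k(W)\le545\,\Omega_k$ for $k<r$.

Keeping the first $j\le k$ terms of (3.1) and applying Lemma A.2 with $q=k-j$ proves (4.4). This settles the claim if the minimum in (3.3) is attained at some $j\le k$. Suppose instead that it is attained at $j=k+q$ with $q\ge1$.

First assume $H_{k-4q}\ge H_k/2$, which forces $k>4q$. Apply Lemma A.3 with $t=2q$ to the first $k$ terms, keep the next $q$ terms, and apply Lemma A.2 with $q$ terms to the rest. The total Kronecker rank is at most $(k-2q)+q+q=k$. By the Cauchy–Schwarz inequality, the expected error is at most
$$
384\sqrt2\,\frac{\sqrt{qN}}{H_k}+33\,S(j,q)^{1/2}\le\sqrt{2\cdot384^2+33^2}\;\Omega_k\le545\,\Omega_k .
$$

Now assume $H_{k-4q}<H_k/2$, and let $\omega=\min_{1\le u\le k}S(k-u,u)^{1/2}$. By (3.4), $\omega\le\sigma_{k-u+1}\sqrt{2N/u}$ for each such $u$. Therefore
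$$
\frac{\omega H_k}2\le\sum_{u=1}^{\min(k,4q)}\frac\omega{\sigma_{k-u+1}}\le\sqrt{2N}\sum_{u=1}^{4q}u^{-1/2}\le4\sqrt{2qN}.
$$
By (4.4), $\delta_k(W)\le33\,\omega\le264\sqrt2\,\Omega_k\le545\,\Omega_k$. ∎

*Proof of Corollary 4.1.1.* By (4.4), (3.4) and $q\sigma_{2q+1}^2\le\epsilon_q^2$, we have $\delta_{3q}(W)\le47\sqrt N\epsilon_q/q$. Also $\delta_{3q}(W)\le\epsilon_q$. In (4.3), $\|\boldsymbol a^{(\ell-1)}\|_2\le\|X\|_F$ and $\|\widetilde W^{(j)}\|_2\le1+\delta^{(j)}$. The resulting sum telescopes to $\prod_\ell(1+\delta^{(\ell)})-1$. ∎

## Appendix B. Proof of Theorem 4.2

Lemma B.1 supplies test inputs. Lemma B.2 treats linear approximants at the exact rank $k$. Lemmas B.3 and B.4 treat nonlinear layers of small and large rank.

Define
$$
W_\sigma=\sum_{c=1}^n\sum_{a=1}^n\sigma_{(c-1)n+a}\,E_{ac}\otimes E_{ac}. \tag{B.1}
$$
This is an expansion of the form (3.1). It acts by
$$W_\sigma(A)=\sum_cA_{cc}D_c,\qquad D_c=\operatorname{diag}(\sigma_{(c-1)n+1},\dots,\sigma_{cn}).$$

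**Lemma B.1.** *For $0\le b<b+s\le n$ there are $\mu\ge0$ and $V=\sum_{c=b+1}^{b+s}v_cE_{cc}$ with $\|V\|_F=1$ such that*
$$W_\sigma(V)\succeq\mu I,\qquad n\mu^2\ge\Delta\big((b+1)n,(b+s+1)n\big).$$

*Proof.* Take $\mu^2=\sum_{c=b+1}^{b+s}\sigma_{cn}^2$ and $v_c=\sigma_{cn}/\mu$. If $\mu=0$, take any nonnegative unit vector $v$. The claims follow from $D_c\succeq\sigma_{cn}I$ and $n\sigma_{cn}^2\ge\Delta(cn,(c+1)n)$. ∎

**Lemma B.2.** *Every $T$ of Kronecker rank at most $k$ satisfies $\|W_\sigma-T\|_2\ge\Omega_k/29$.*

*Proof.* We may assume $\sigma_{k+1}>0$. Then $T\neq W_\sigma$, and after scaling $\|W_\sigma-T\|_2=1$. Put $\tau=H_k^2/N$. It suffices to find $j$ with
$$S(j,|k-j|)+(j-k)_+/\tau\le816<29^2.$$

Write $T=\sum_{i\le k}\widetilde L_i\otimes\widetilde R_i$. Let $P_c,Q_c\in\mathbb R^{n\times k}$ collect the $c$th columns of the $\widetilde R_i$ and of the $\widetilde L_i$, respectively. Then $T(E_{cd})=P_cQ_d^T$, so $\|P_cQ_d^T-1_{c=d}D_c\|_F\le1$.

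Given positive weights $w_1,\dots,w_b$ with sum $w$, stack the blocks $\sqrt{w_c}P_c$ into a matrix $P$ and the blocks $\sqrt{w_c}Q_c$ into a matrix $Q$. Put $M=PQ^T$ and $\Lambda=\operatorname{diag}(w_1D_1,\dots,w_bD_b)$. Summing over blocks gives
$$
\operatorname{rank}M\le k,\qquad\|M-\Lambda\|_F\le w,\qquad\|P_cQ^T\|_F,\ \|PQ_c^T\|_F\le\sqrt w\quad(c>b). \tag{B.2}
$$
By monotonicity of $\sigma$ we also have
$$
\sum_{c\ge1:\ (c+1)n\le j}\sigma_{cn}^{-1}\le H_j/n. \tag{B.3}
$$

**Case 1: $\tau\ge n/128$.** Let $q=\lceil128\tau\rceil$ and $j=k+q$. Then $q\ge n$ and $q/\tau\le256$. If $\sigma_j=0$ we are done, so assume $\sigma_j>0$.

Take $b=\lceil j/n\rceil$ and $w_c=1/\sigma_{\min(cn,j)}$. The first $j$ diagonal entries of $\Lambda$ are at least $1$. The Eckart–Young theorem, (B.2), and (B.3) applied to $c\le b-2$ give
$$
\sqrt q\le w\le\frac2{\sigma_j}+\frac{H_j}n\le\sqrt\tau+\frac{2+q/n}{\sigma_j}\le\frac{\sqrt q}{11}+\frac{3q}{n\sigma_j}.
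$$
Thus $\sigma_j\le3.3\sqrt q/n$. By (3.4), $S(j,q)\le22$, so this $j$ works.

**Case 2: $\tau<n/128$.** Let $b_0=\max(0,\lceil k/n\rceil-2)$ and $b=\min(n,\lceil k/n\rceil+1)$. Take $w_c=1/(\sqrt\tau\,\sigma_{cn})$ for $c\le b_0$, and $w_c=1$ for $b_0<c\le b$. By (B.3), $w\le4$. The first $b_0n$ diagonal entries of $\Lambda$ are at least $\tau^{-1/2}$, and the others are $\sigma_{b_0n+1},\dots,\sigma_{bn}$.

*Step 1: the rank spent on the first $b$ blocks.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $M$. Let $h$ be the largest index in $\{1,\dots,k\}$ with $(k-h+1)\lambda_h^2\ge16$, or $h=0$ if there is none. Put $q=k-h$.

By maximality, $\sum_{i>h}\lambda_i^2\le q\lambda_{h+1}^2\le16$. The rank-$h$ truncated SVD $M_h$ therefore satisfies $\|\Lambda-M_h\|_F\le8$. By Eckart–Young, the diagonal entries of $\Lambda$ that remain after deleting the $h$ largest have sum of squares at most $64$.

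Let $t$ be the number of remaining entries among the first $b_0n$. Exactly $h+t-b_0n$ of the later entries were deleted. Hence
$$
t\le64\tau<n/2,\qquad\Delta(h+t,bn)\le64. \tag{B.4}
$$

*Step 2: the bound $S(h+t,q)\le408$.* If $b=n$, this follows from (B.4). Otherwise $bn\ge k+n$, so the sum in (B.4) has more than $n/2$ terms. It follows that $\Delta(bn,(b+1)n)\le128$. If $q>n/2$, it also follows from (3.4) that $S(h+t,q)\le256$.

We may thus assume $b<n$ and $q\le n/2$. Let $s=\min(n-b,\lfloor n/(2q)\rfloor)$, read as $n-b$ when $q=0$. Then $s\ge1$, $sq\le n/2$ and $s(q+1)\le n$.

Let $\Pi=Q^TM_h^+P$, where $M_h^+$ is the pseudoinverse. Since $M_h^+MM_h^+=M_h^+$, the $k\times k$ matrix $\Pi$ is idempotent. Its trace is $h$, so $I-\Pi$ has rank $q$. The choice of $h$ gives $\|M_h^+\|_2\le\sqrt{q+1}/4$. For $c>b$, (B.2) then yields
$$
\|P_c\Pi Q_c^T\|_*\le\|P_cQ^T\|_F\,\|M_h^+\|_2\,\|PQ_c^T\|_F\le\sqrt{q+1}.
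$$

Take $V$ and $\mu$ from Lemma B.1, and split $T(V)=T'+T''$ with
$$T'=\sum_cv_cP_c(I-\Pi)Q_c^T,\qquad T''=\sum_cv_cP_c\Pi Q_c^T.$$
Then $\operatorname{rank}T'\le sq\le n/2$ and $\|T''\|_*\le\sqrt{s(q+1)}\le\sqrt n$. Let $\Gamma$ be an orthogonal projection of rank $\nu\ge n/2$ with $\Gamma T'=0$. We find
$$
\mu\nu\le\operatorname{tr}\Gamma W_\sigma(V)=\operatorname{tr}\Gamma(W_\sigma-T)(V)+\operatorname{tr}\Gamma T''\le\sqrt\nu+\sqrt n .
$$
Hence $n\mu^2\le(2+\sqrt2)^2<12$, and
$$\Delta\big(h+t,(b+s+1)n\big)\le64+128+12=204.$$
If $s=n-b$, this sum is the whole tail after $h+t$. Otherwise it has at least $(s+1)n>N/(2q)$ terms, and (3.4) gives $S(h+t,q)\le408$.

*Step 3: the choice of $j$.* If $2t\le q$, take $j=h+t\le k$. Then $k-j\ge q/2$, so $S(j,k-j)\le2S(j,q)\le816$. If $2t>q$, take $j=k+2t$. Monotonicity and (B.4) give $S(j,2t)+2t/\tau\le408+128$. ∎

In the next two lemmas, $F$ denotes any map of the form
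$$F(A)=\sum_{i\le k}W_R^{(i)}\phi_2\big(AW_L^{(i)}+B_L^{(i)}\big)+B$$
with $n\times n$ parameters and continuous $\phi_2$. For a target $W$, put $\delta=\sup_{\|A\|_F\le1}\|F(A)-W(A)\|_F$.

**Lemma B.3.** *If $k\le n/2$ and $W=W_\sigma$, then every $F$ satisfies $S(k,k)\le36\delta^2$.*

*Proof.* If $A$ has $s$ nonzero rows, then $\phi_2(AW_L^{(i)}+B_L^{(i)})-\phi_2(B_L^{(i)})$ vanishes outside those rows. Thus $F(A)-F(0)$ has rank at most $ks$. For $\|A\|_F\le1$, it lies within $2\delta$ of $W_\sigma(A)$.

With $A=E_{11}$, Eckart–Young gives $\Delta(k,n)\le4\delta^2$. Next take $A=V$ from Lemma B.1, with $b=0$ and $s=\lfloor n/(2k)\rfloor$. This gives $n\mu^2/2\le4\delta^2$. Together, $\Delta(k,(s+1)n)\le12\delta^2$. This sum has at least $\frac34(s+1)n>3N/(8k)$ terms, so (3.4) applies with $u=3$. ∎

For large ranks we use Warren's theorem [16] in the form given in [6, Corollary 2.1]: if $m\ge l$, then $m$ real polynomials of degree at most $d\ge1$ in $l$ variables realize at most $(8edm/l)^l$ sign vectors in $\{-1,0,1\}^m$.

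**Lemma B.4.** *Let $p=n\rho\ge1000k$ for an integer $\rho\le n$. There is a $W$ with Kronecker spectrum $\sigma$ for which every $F$ satisfies $\delta\ge\sigma_pn/(6\sqrt p)$.*

*Proof.* Identify the pair $(a,c)$ with the index $(c-1)n+a$. For an orthogonal $p\times p$ matrix $O$, define $W$ by
$$W(E_{cd})_{ab}=\big[\operatorname{diag}(\sigma)(O\oplus I_{N-p})\big]_{(a,c),(b,d)}.$$
Its Kronecker spectrum is $\sigma$. Put $Z=\operatorname{diag}(\sigma_1,\dots,\sigma_p)\,O$.

We first extract the linear part of $F$. Let $A$ be uniform on the Frobenius unit sphere of matrices supported in the leading $\rho\times\rho$ block. Define the $p\times p$ matrix
$$T_{(a,c),(b,d)}=\rho^2\,\mathbb E[F(A)_{ab}A_{cd}],\qquad c,d\le\rho .$$
The functions $\rho A_{cd}$ are orthonormal, so Bessel's inequality gives $\|T-Z\|_F\le\rho\delta$.

Each intermediate node of $F$ has the form $\psi(\langle A,C\rangle)$, with $C$ supported in one row of the leading block. By rotational symmetry, $\mathbb E[\psi(\langle A,C\rangle)A]$ is a multiple of $C$. Consequently there are numbers $M^{(i)}_{cb}$ such that
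$$
T_{(a,c),(b,d)}=\sum_{i\le k}(W_R^{(i)})_{ac}\,M_{cb}^{(i)}\,(W_L^{(i)})_{db}.
$$
These are $p^2$ cubic polynomials in $3kp$ variables. By Warren's theorem, the entrywise sign of $T$ lies in a set $\Xi$ that does not depend on $F$ or $O$ and has size at most $(8ep/k)^{3kp}$.

Now let $O$ be Haar distributed. By (G2) and the usual bound for a maximum of Gaussians,
$$
\mathbb E\max_{\xi\in\Xi}\langle\xi,O\rangle\le\sqrt{3/p}\cdot p\sqrt{2\log|\Xi|}\le p^{3/2}\sqrt{18\,\tfrac kp\log\tfrac{8ep}k}\le0.43\,p^{3/2}.
$$
For a standard Gaussian vector $\boldsymbol g\in\mathbb R^p$, we have $\mathbb E|O_{xy}|=\mathbb E|g_1|/\mathbb E\|\boldsymbol g\|_2\ge0.79/\sqrt p$. We may therefore fix $O$ such that
$$\sum_{x,y}\big(|O_{xy}|-\xi_{xy}O_{xy}\big)\ge p^{3/2}/3\qquad\text{for all }\xi\in\Xi.$$

For $\xi=\operatorname{sign}T$, each entry satisfies $|T_{xy}-Z_{xy}|\ge\frac12\sigma_p(|O_{xy}|-\xi_{xy}O_{xy})$. Hence
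$$\rho\delta\ge\|T-Z\|_F\ge\frac1p\sum_{x,y}|T_{xy}-Z_{xy}|\ge\frac{\sigma_p\sqrt p}6 .$$
Since $\rho=p/n$, this is the claim. ∎

*Proof of Theorem 4.2.* First let $\phi_1$ be the identity, and give the FNN zero bias.

(a) A KDL with linear inner activation has the form $T(X)+B$, where $T$ has Kronecker rank at most $k$. Comparing the inputs $X$ and $-X$ gives $\mathcal E(\theta)\ge\|W_\sigma-T\|_2$. The lower bounds follow from Lemma B.2, and the upper bound from Theorem 4.1.

(b) Assume $k<N$, and let $c=\lceil(k+1)/n\rceil$. On the input $E_{cc}$, the residual has squared output norm $\Delta(k,cn)$, which equals $\epsilon_k^2$ if $c=n$. If $c<n$, also use $E_{c+1,c+1}$ and the input of Lemma B.1 with $b=c$ and $s=n-c$. These give at least $\Delta(cn,(c+1)n)$ and $\Delta((c+1)n,\infty)$. The three quantities sum to $\epsilon_k^2$, so one is at least $\epsilon_k^2/3$.

(c) If $k\le n/2$, Lemma B.3 gives $\Omega_{2004k}^2\le S(k,k)\le36\delta^2$. If $1000k>N$, then $\Omega_{2004k}=0$. In the remaining case let $\rho=\lceil1000k/n\rceil\le n$, so that $p=n\rho$ lies between $1000k$ and $1002k$. By (3.3), (3.4) and Lemma B.4,
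$$\Omega_{2004k}^2\le S(p,p)\le2\sigma_p^2N/p\le72\delta^2.$$
In all three cases, $\mathcal E(\theta)=\delta\ge\Omega_{2004k}/9$.

Finally, let $\phi_1$ be ReLU. Keep the same weight matrix $W$, and take every FNN bias entry larger than $\|W\|_2$ plus the asserted lower bound. A KDL violating that bound would have positive outputs throughout the unit ball. Both outer ReLUs would then act as the identity there. Subtracting the bias would contradict the case just proved. ∎
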